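# Gradient Descent Completes a Random Rectangular Matrix from $O(n(r+\log n))$ Entries, from a Spectral or a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on the factorized least squares objective for matrix completion, with no regularizer, projection or resampling. For an $n_1\times n_2$ matrix of rank $r$ with random singular vectors and bounded condition number, we prove linear convergence from the spectral initialization given $O(n(r+\log n))$ random entries, where $n=\max(n_1,n_2)$. This order is optimal, and for $r\ge\log n$ it is the $O(nr)$ bound conjectured by Zheng and Lafferty. For nearly flat spectra and ranks up to a small power of $n$, the same number of entries suffices from a small random initialization.

## 1 Introduction

A simple way to complete a low rank matrix is to write it as a product of two thin factors, following Burer and Monteiro [2], and run gradient descent on the squared error of the observed entries. In experiments this succeeds once the number of observations is a small multiple of the number of unknowns. The available theory asks for considerably more.

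Zheng and Lafferty [25] analyzed the method by lifting the target to a positive semidefinite matrix. Using a balancing regularizer and a projection onto incoherent factors, they proved linear convergence from $O(\mu r^2\kappa^2n\max(\mu,\log n))$ entries, where $\mu$ is the incoherence and $\kappa$ the condition number. Their experiments on random matrices used neither device and showed a transition near $3.5nr$ entries. They conjectured that $O(nr)$ entries suffice and that the regularizer is unnecessary.

The conjecture needs two qualifications. About $n\log n$ random entries are required merely to see every row and column. Moreover, some incoherent matrices require order $\mu rn\log n$ entries for any algorithm [5]. The strongest order one can hope for is therefore $n(r+\log n)$, for typical matrices such as those in the experiments.

In this paper we prove that bound for plain gradient descent, for every rank and aspect ratio, when $\kappa$ is bounded. We then remove the spectral initialization as well, for a class that includes products of Gaussian factors of polynomially growing rank.

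The main difficulty is that the iterates depend on the sample. We show that they are Lipschitz functions of the singular vectors of the target, and that any such function interacts with the sample no worse than a fresh Gaussian matrix does. From a random start the Lipschitz constant grows near saddle points. We confine that growth to a few $r\times r$ matrices and remove its effect by rounding.

Section 2 describes the model and algorithm. Section 3 states the results and reduces them to four lemmas, which are proved in the appendix. Section 4 reviews related work, and Section 5 lists what remains open.

## 2 Random Model, Lifting, and Gradient Descent

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the operator norm, Frobenius norm and largest row norm. The entrywise product is $\circ$, and $a_i$ is the $i$th row of $a$. A *line* is a row or a column. The top $n_1$ and bottom $n_2$ rows of $Z\in\mathbb R^{(n_1+n_2)\times r}$ are $Z_U$ and $Z_V$. The letter $C$ denotes universal constants.

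**Definition 1** (random orthogonal model [4]). The target is $X^\star=U^\star\Sigma V^{\star\top}$. Here $\Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_r>0)$ is fixed, and $U^\star,V^\star$ are independent and uniform among matrices with $r$ orthonormal columns. We put $\kappa=\sigma_1/\sigma_r$.

The observed set $\Omega$ is independent of $X^\star$. It is either a uniform set of $m$ entries, or contains each entry independently with probability $p=m/(n_1n_2)$. The operator $\mathcal P_\Omega$ sets the other entries to zero.

For $E\in\mathbb R^{n_1\times n_2}$, let
$$\underline E=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix},\qquad D=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad Q=\frac1{\sqrt2}\begin{bmatrix}U^\star\\V^\star\end{bmatrix},\qquad Q_-=DQ .$$
The lifted target of [25] is $Y^\star=2Q\Sigma Q^\top$. Note that $Q^\top Q_-=0$ and $\underline{X^\star}=Q\Sigma Q^\top-Q_-\Sigma Q_-^\top$. We minimize
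$$f(Z)=\frac1{2p}\|\mathcal P_\Omega(Z_UZ_V^\top-X^\star)\|_F^2 .$$

**Algorithm 1** (gradient descent). Choose one of two initializations.

- *Spectral:* $Z^0=[U^0;V^0](\Sigma^0)^{1/2}$, where $U^0\Sigma^0V^{0\top}$ is the rank-$r$ SVD of $M=p^{-1}\mathcal P_\Omega(X^\star)$.
- *Random:* $Z^0$ has independent $N(0,\alpha^2)$ entries.

For $t=0,1,\dots$, set
$$X^t=Z^t_UZ_V^{t\top},\qquad R^t=p^{-1}\mathcal P_\Omega(X^t-X^\star),\qquad Z^{t+1}=Z^t-\eta\,\underline{R^t}Z^t .$$

We write $Y^t=Z^tZ^{t\top}$ for the lifted iterate.

## 3 Main Results: Convergence Analysis

**Theorem 1** (spectral start). *There are universal constants $c_0,c_1$ with the following property. Let $X^\star$ follow Definition 1, let $1/n\le\eta\sigma_1\le1/2$, and suppose that*
$$m\ge c_0\,\kappa^2\log^6(e\kappa)\;n(r+\log n).$$
*Then with probability at least $1-c_1n^{-10}$, Algorithm 1 with spectral initialization satisfies, for all $t\ge0$,*
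$$\|X^t-X^\star\|_F\le(1-\eta\sigma_r/2)^t\,\|X^\star\|_F,\qquad\|Y^t-Y^\star\|\le\sigma_r/10 .$$

**Theorem 2** (random start). *There are universal constants $c_0,c_1,c_2,\delta>0$ with the following property. Let $X^\star$ follow Definition 1 with $\kappa\le1+\delta$, $r\le n^\delta$ and $n_1\wedge n_2\ge\sqrt n$. Suppose that*
$$m\ge c_0\,n(r+\log n),\qquad n^{-100}\le\frac{\alpha}{\sqrt{\sigma_1}}\le n^{-30},\qquad\frac1{\log^2n}\le\eta\sigma_1\le\frac1{\log n}.$$
*Then there is $t_*\le c_2\log n/(\eta\sigma_1)$ such that, with probability at least $1-c_1n^{-\delta}$, Algorithm 1 with random initialization satisfies*
$$\|X^t-X^\star\|_F\le(1-\eta\sigma_r/2)^{t-t_*}\|X^\star\|_F\qquad\text{for all }t\ge t_* .$$

*Remarks.*

(i) The order $n(r+\log n)$ is optimal. If $|\Omega|<nr$, some line has fewer than $r$ observations and the completion is not unique. If $m\le\frac14n\log n$ and $p\le\frac12$, then with high probability some line is unobserved.

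(ii) Conditionally on their singular values, products of two Gaussian factors follow Definition 1. So do the truncated Gaussian matrices used in [25]. Both have $\kappa\to1$ when $r=o(n_1\wedge n_2)$.

(iii) An iteration costs $O(mr)$ operations. With the largest permitted steps, relative error $\nu$ takes $O(\kappa\log(1/\nu))$ iterations in Theorem 1 and $O(\log n\,\log(n/\nu))$ in Theorem 2.

(iv) The bound on $Y^t$ explains an observation in [25]: without the regularizer, the limit is a lifting of $X^\star$ close to $Y^\star$.

### 3.1 Proof Sketch

We may assume that $n$ is large, by increasing $c_1$. Put
$$\ell=r+\log n,\quad\theta=\sqrt{\frac{\ell}{n_1\wedge n_2}},\quad\varepsilon=\frac\theta{\sqrt p}=\sqrt{\frac{n\ell}m},\quad L=\log(e\kappa),\quad w_{ij}=\frac{1_{(i,j)\in\Omega}}p-1 .$$
Thus $p^{-1}\mathcal P_\Omega(E)=E+w\circ E$. Throughout, $\varepsilon$ is below a small universal constant. Note that $\varepsilon\ge\theta\ge n^{-1/2}$.

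Call an event *negligible* if its probability under Bernoulli sampling is at most $n^{-20}$. Since $|\Omega|=m$ has probability at least $1/(n^2+1)$, a negligible event has probability at most $2n^{-18}$ under uniform sampling.

**Configurations.** Realize $U^\star,V^\star$ as the polar factors $g_k(g_k^\top g_k)^{-1/2}$ of independent matrices $g_k\in\mathbb R^{n_k\times r}$ with independent $N(0,1/n_k)$ entries. A *configuration* is $\omega=(g,\Omega,\zeta)$. Here $g=(g_1,g_2)$, and $\zeta$ is an independent standard Gaussian $(n_1+n_2)\times r$ matrix used only for the random start.

Two configurations are *adjacent* if their samples agree outside a single line. For such a pair let
$$d(\omega,\omega')=\|g-g'\|_F+\theta .$$

Our matrices act between the spaces $\mathbb R^r$, $\mathbb R^{n_1}$, $\mathbb R^{n_2}$ and $\mathbb R^{n_1}\oplus\mathbb R^{n_2}$. A pair $O=(O_1,O_2)$ of orthogonal matrices acts on these spaces by $I$, $O_1$, $O_2$ and $O_1\oplus O_2$. It therefore acts on matrices, by $O\cdot F=O_{\rm row}FO_{\rm col}^\top$.

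The four sign pairs $s=(\pm I,\pm I)$ act on configurations through $g$ and $\zeta$. A matrix-valued map $F$ is *equivariant* if $F(s\omega)=s\cdot F(\omega)$. All maps below are equivariant.

We work on a sign-invariant event $\mathcal G$, which shrinks as we discard sign-invariant subsets. Initially, $\mathcal G$ requires that:

- the singular values of $g_1,g_2$ lie in $[\frac12,2]$;
- no line has more than twice its expected number of observations;
- the conclusion of Lemma 8 holds.

Each requirement fails on a negligible event.

For each adjacent pair in $\mathcal G$, fix $O=O_{\omega\omega'}$ carrying $(U^\star,V^\star)(\omega')$ to $(U^\star,V^\star)(\omega)$, with $\|O_k-I\|_F\le C\|g_k-g_k'\|_F$. This is possible because the polar factor is Lipschitz on $\mathcal G$, and orthogonal complements can be aligned along their principal angles.

**Definition 2** (stability norm). With suprema over $\mathcal G$, let
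$$[F]=\sup_{\omega,\omega'\text{ adjacent}}\frac{\|F(\omega)-O_{\omega\omega'}\cdot F(\omega')\|_F}{d(\omega,\omega')},\qquad\|F\|_{\rm Lip}=\sup\|F\|+[F].$$
Suppose we are also given a list of at most $n$ *small scalars*. These are arbitrary measurable sign-invariant functions $x_k$ on $\mathcal G$ with $|x_k|\le n^{-1/20}$. Define
$$\|F\|_{\rm s}=\inf\Big\{\sum_\pi\|F_\pi\|_{\rm Lip}\;:\;F=\sum_\pi\pi(x)F_\pi\Big\},$$
where $\pi$ ranges over monomials of degree less than $40$.

For Theorem 1 the list is empty, so the two norms agree. Our regularity condition says that the sampling error is small in the stability norm, even for matrices computed from the sample.

**Lemma 1** (regularity). *Let $\gamma=C_0\,\varepsilon\log(1/\varepsilon)$, with $C_0$ a large universal constant. Let $a$ be an $n_1\times r$ map and $b,c$ be $n_2\times r$ maps, all of stability norm at most one. Put $T(a,b,c)=(w\circ ab^\top)c$. After discarding a negligible event:*

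1. *$\sup\|w\circ ab^\top\|\le\gamma$ and $\|T(a,b,c)\|_{\rm s}\le\gamma$;*
2. *$[T(a,b,c)]\le\gamma(1+[a]+[b]+[c])$;*
3. *at every configuration, $\|T(z,b,c)\|_F\le\gamma\|z\|_F$ and $\|T(a,y,c)\|_F\le\gamma\|y\|_F$ for all matrices $z,y$.*

*The same holds with rows and columns interchanged.*

In particular, if $N=w\circ ab^\top$ and $H$ is an $(n_1+n_2)\times r$ map, two applications give
$$\|\underline NH\|_{\rm s}\le2\gamma\|a\|_{\rm s}\|b\|_{\rm s}\|H\|_{\rm s}.\tag{1}$$

Both initializations lead to a small neighborhood of $Y^\star$ in this norm. Below, $c_*$ is a sufficiently small universal constant.

**Lemma 2** (spectral initialization). *Suppose $\kappa\gamma\le c_*$. After discarding $O(\log n)$ negligible events, $\|M-X^\star\|\le\gamma\sigma_1$, and the top $r$ eigenvectors of $\underline M$ span the range of a map $Q+K$ with $\|K\|_{\rm Lip}\le C\kappa\gamma$. The spectral initialization satisfies $\|Y^0-Y^\star\|_{\rm Lip}\le CL\gamma\sigma_1$.*

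**Lemma 3** (random initialization). *Let $\delta$ be sufficiently small and $n\ge n_0(\delta)$. Suppose $\gamma\le\delta$, and that $\kappa,r,n_1,n_2,\alpha,\eta$ are as in Theorem 2. After conditioning on an independent $r\times r$ part of the initialization and excluding total probability $Cn^{-\delta}$, there is a list of small scalars for which*
$$\|Y^{t_*}-Y^\star\|_{\rm s}\le C\delta\sigma_1$$
*at a deterministic time $t_*\le C\log n/(\eta\sigma_1)$.*

Inside this neighborhood the iteration contracts.

**Lemma 4** (linear convergence). *Suppose $\kappa\gamma\le c_*$, $1/n\le\eta\sigma_1\le1/2$, and $\|Y^0-Y^\star\|_{\rm s}\le\beta\le c_*\sigma_r/L$. After discarding at most $n^3$ negligible events, for all $t\ge0$,*
$$\|X^t-X^\star\|_F\le6\sqrt r\,\beta\,(1-\eta\sigma_r/2)^t,\qquad\|Y^t-Y^\star\|\le CL\beta .$$

*Proof of Theorems 1 and 2.* In Theorem 1 we have $\varepsilon\le c_0^{-1/2}/(\kappa L^3)$. Hence $\kappa L^2\gamma$ is as small as we wish when $c_0$ is large. Apply Lemmas 2 and 4, and use $\sqrt r\sigma_r\le\|X^\star\|_F$.

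For Theorem 2, fix $\delta$ so small that the conclusion of Lemma 3 implies the hypothesis of Lemma 4. Choose $c_0$ so that $\gamma\le\delta$, and apply Lemma 4 starting at time $t_*$. ∎

## 4 Related Work

Candès and Recht [4] introduced the random orthogonal model and proved exact recovery by nuclear norm minimization. Candès and Tao [5] showed that order $\mu rn\log n$ entries are necessary in the worst case. Hariri [10] and Yan et al. [22] recently matched that bound for the convex program. Among nonconvex methods, Cai, Lu and You [3] come within a logarithm of it using Riemannian iterations, and Hariri [11] attains it by spectral continuation. These results cover every incoherent matrix, and those of [10, 11, 22] do not depend on $\kappa$. In the random model $\mu r$ is of order $r+\log n$, so the best of them requires $n(r+\log n)\log n$ entries.

Keshavan, Montanari and Oh [13] obtained approximate recovery from $O(nr)$ entries, and exact recovery from $O(n\log n)$ entries at bounded rank. Gamarnik, Li and Zhang [9] use $O(n)$ entries at bounded rank, with a constant that grows with the accuracy. Kelner et al. [12] use $nr^{1+o(1)}$ entries, up to logarithms, for sufficiently regular subspaces.

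For gradient descent itself, Ma, Wang, Chi and Chen [15] removed the projection in the semidefinite case by a leave-one-out analysis. Chen, Liu and Li [6] extended this to rectangular matrices. Zhang et al. [24] also removed the regularizer, with $O(\mu^3r^3\kappa^{16}n\log n)$ entries at bounded aspect ratio; theirs is the closest result to Theorem 1. Small random initialization was analyzed by Kim and Chung [14] at rank one and by Ma and Fattahi [16] for semidefinite targets, with extra logarithmic or rank factors. For Gaussian measurements, Stöger and Zhu [21] obtained $O(\kappa^2nr)$ by a different decoupling argument.

Several ideas in our proof come from earlier work. The Gaussian comparison is the Maurey–Pisier inequality [17]. Comparing samples that differ in one line is a form of leave-one-out analysis [15]. The split into light and heavy pairs is due to Kahn and Szemerédi [8]. That a small initialization first behaves like a power method was exploited by Stöger and Soltanolkotabi [20]. The near conservation of $Z^\top DZ$ appears in [7, 23]. Rounding to a randomly shifted grid is a standard device.

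## 5 Conclusion

Plain gradient descent completes a well-conditioned random matrix from a number of entries of optimal order. For these matrices this confirms both parts of the conjecture in [25], with the unavoidable term $n\log n$. For nearly flat spectra of moderate rank, the spectral initialization is also unnecessary.

Our constants are large, and we do not locate the observed transition at $3.5nr$. We do not remove the dependence on $\kappa$ from Theorem 1. Extending Theorem 2 to all bounded condition numbers and all ranks also remains open.

## Appendix A. Technical Lemmas

We use Gaussian concentration, Bernstein's inequality, symmetrization, the contraction principle and Talagrand's inequality in their standard forms [1]. The following facts about Definition 2 are used throughout.

**(F1)** We have $\sup\|F\|\le\|F\|_{\rm s}\le\|F\|_{\rm Lip}\le4n\sup\|F\|$, because $d\ge n^{-1/2}$. Shrinking $\mathcal G$ or adding small scalars does not increase either norm.

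**(F2)** We have $[FF']\le[F]\sup\|F'\|+[F']\sup\|F\|$, so $\|\cdot\|_{\rm Lip}$ is submultiplicative. A monomial $\pi$ of degree at least $40$ is bounded by $n^{-2}$, so $\|\pi(x)F\|_{\rm Lip}\le\|F\|_{\rm Lip}$ by (F1). Moving such terms into the constant coefficient shows that $\|\cdot\|_{\rm s}$ is submultiplicative too. Inverses and square roots can therefore be bounded by power series.

**(F3)** The seminorm $[\cdot]$ vanishes on $U^\star,V^\star,Q,D$, on identity and block-selection matrices, and on constant $r\times r$ matrices.

**(F4)** Replacing $O_{\omega\omega'}\cdot F(\omega')$ by $F(\omega')$ changes the ratio defining $[F]$ by at most $C\sup\|F\|$.

A *fiber* is the set of configurations in $\mathcal G$ with a prescribed sample outside a prescribed line. Any two configurations in a fiber are adjacent.

**Lemma 5** (extension). *Suppose $\|F(\omega)-F(\omega')\|_F\le\lambda d(\omega,\omega')$ on a fiber. Then there is an equivariant $2\lambda$-Lipschitz function $\tilde F$ of $g$ alone, defined for all $g$, with $\|F-\tilde F\|_F\le4\lambda\theta$ on the fiber.*

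*Proof.* Choose a maximal family of configurations in the fiber whose $g$-coordinates are $\theta$-separated. On this family $F$ is a $2\lambda$-Lipschitz function of $g$. Extend it by Kirszbraun's theorem. Every configuration in the fiber has its $g$-coordinate within $\theta$ of the family, so the error is at most $2\lambda\theta+2\lambda\theta$. Averaging $s\cdot\tilde F(sg)$ over the four sign pairs preserves both bounds and gives equivariance. ∎

An $n_k\times r$ extension is odd in $g_k$ and even in the other matrix. In particular, it has mean zero over $g_k$.

**Lemma 6** (Gaussian comparison). *Let $\varphi,\psi$ be $1$-Lipschitz functions of a standard Gaussian vector, with values in Euclidean spaces. Let $h,h'$ be fresh independent standard Gaussian vectors in those spaces.*

*(a) For convex $\Psi\ge0$, we have $\mathbb E\Psi(\varphi-\mathbb E\varphi)\le\mathbb E\Psi(\frac\pi2h)$.*

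*(b) For $q\ge1$ and a bilinear map $\mathcal B$ into a finite-dimensional normed space,*
$$\|\mathcal B(\varphi,\psi)-\mathbb E\mathcal B(\varphi,\psi)\|_{L^q}\le\tfrac\pi2\big(\|\mathcal B(h,\psi)\|_{L^q}+\|\mathcal B(\varphi,h')\|_{L^q}\big).$$

*Proof.* Let $\xi,\xi'$ be independent standard Gaussian vectors. The Maurey–Pisier inequality [17, Theorem 2.2] states that
$$\mathbb E\Psi(F(\xi)-\mathbb EF)\le\mathbb E\Psi\big(\tfrac\pi2F'(\xi)\xi'\big)$$
for locally Lipschitz integrable $F$, with derivative $F'$.

Given $\xi$, the vector $\varphi'(\xi)\xi'$ is Gaussian with covariance at most $I$. Adding an independent Gaussian vector to bring the covariance up to $I$ can only increase a convex expectation. This proves (a). For (b), take $F=\mathcal B(\varphi,\psi)$, use the product rule and the triangle inequality, and increase the covariance in each term. ∎

**Lemma 7.** *Let $h_1,h_2$ be copies of $g_1,g_2$, independent of each other and of the Bernoulli sample. For $q=\lfloor\log n\rfloor$, we have $\mathbb E\|w\circ h_1h_2^\top\|^{2q}\le(C\varepsilon)^{2q}$.*

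*Proof.* Seginer's theorem [19, Theorem 1.1] concerns an $n_1\times n_2$ matrix with i.i.d. centered entries. For $1\le k\le2\log n$, it bounds the $L^k$ norm of the operator norm by $C$ times the $L^k$ norm of the largest Euclidean norm of a line.

Let $\rho$ and $\xi$ have independent random sign and standard Gaussian entries, respectively. Since $np\ge\log n$, Seginer's theorem and Bernstein's inequality give, in $L^{2q}$,
$$\|\rho\circ1_\Omega\|,\ \ \|\xi\circ1_\Omega\|,\ \ p\|w\|\ \le\ C\sqrt{np}.\tag{2}$$

Put $G=h_1h_2^\top$ and $A=\rho\circ1_\Omega\circ G$. By symmetrization, the moment in the lemma is at most $(2/p)^{2q}\,\mathbb E\,\mathrm{tr}(AA^\top)^q$. Expand the trace over closed walks. A walk contributes only if it uses each of its edges $e$ an even number $2k_e$ of times. Such a walk has at most $q$ edges and visits a set $J$ of at most $q$ columns.

Given $h_2$, the vector $(G_e)$ on these edges is Gaussian with covariance at most $v^2I$, where $v^2=\|(h_2)_J\|^2/n_1$. Use
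$$u^{2k}\le k!\,(4v^2)^ke^{u^2/4v^2},\qquad\mathbb E_{h_1}\exp\Big(\sum_eG_e^2/4v^2\Big)\le2^{q/2},\qquad\mathbb Ev^{2q}\le\Big(\frac{C\ell}{n_1n_2}\Big)^q.$$
Since $k!\le\mathbb E\xi_e^{2k}$, these give
$$\mathbb E\prod_eG_e^{2k_e}\le\Big(\frac{C\ell}{n_1n_2}\Big)^q\prod_e\mathbb E\xi_e^{2k_e}.$$
Sum over walks and apply (2) to $\xi\circ1_\Omega$. This yields $\mathbb E\,\mathrm{tr}(AA^\top)^q\le n\,(C\ell np/(n_1n_2))^q$, which proves the lemma. ∎

**Lemma 8.** *Let $\chi$ clip real numbers to $[-1,1]$, acting entrywise on matrices. Let $\mathcal M$ be the set of matrices $(\langle u_i,v_j\rangle)$ with $\max_i\|u_i\|\max_j\|v_j\|\le\sqrt\ell$. Outside a negligible event,*
$$\sup_{F,F'\in\mathcal M}\|w\circ\chi(F)\circ\chi(F')\|\le C\sqrt{n\ell/p}=C\varepsilon\sqrt{n_1n_2}.$$

*Proof.* It suffices to bound the bilinear form at pairs $x,y$ from $\frac14$-nets of the unit spheres. There are at most $9^{2n}$ such pairs. Fix one, put $h=\sqrt{p/n}$, and call $(i,j)$ *light* if $|x_iy_j|\le h$. Let
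$$\mathcal Z=\sup_{F,F'}\Big|\sum_{\rm light}w_{ij}x_iy_j\chi(F_{ij})\chi(F'_{ij})\Big| .$$
Symmetrize, write $4uv=(u+v)^2-(u-v)^2$, and apply contraction first to the square and then to $\chi$. This gives
$$\mathbb E\mathcal Z\le\frac Cp\,\mathbb E\sup_{F\in\mathcal M}\Big|\sum_{(i,j)\in\Omega}\rho_{ij}x_iy_jF_{ij}\Big|\le\frac{C\sqrt\ell}p\,\mathbb E\|\rho\circ1_\Omega\|\le C\sqrt{n\ell/p}.$$
The summands defining $\mathcal Z$ are bounded by $h/p$ and have total variance at most $1/p$. By Talagrand's inequality, $\mathcal Z\le2\mathbb E\mathcal Z+C\sqrt{n/p}$ except with probability $e^{-10n}$. This permits a union bound over the nets.

The remaining pairs lie in the sets $I_k\times J_k$, $0\le k\le C\log n$, where
$$I_k=\{i:2^{-k-1}<|x_i|\le2^{-k}\},\qquad J_k=\{j:|y_j|>2^kh\}.$$
On these sets $|x_iy_j|>h/2$. Since $|w_{ij}|\le w_{ij}+2$, their total contribution is at most
$$\|w\|\sum_k\|x_{I_k}\|+\frac4h\le C\sqrt{\log n}\,\|w\|+4\sqrt{n/p}.$$
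By (2) and Markov's inequality, $\|w\|\le C\sqrt{n/p}$ except with probability $n^{-21}$. ∎

The last lemma is needed only for the random start. It shows that a moderately large Lipschitz constant is harmless for an $r\times r$ map.

**Lemma 9** (rounding). *Suppose $n_1\wedge n_2\ge\sqrt n$ and $r\le n^{1/100}$. Let $S$ be an $r\times r$ map with $[S]\le n^{1/100}$. In either sampling model, after discarding probability $n^{-1/15}$ and adding $r^2$ small scalars,*
$$\|S\|_{\rm s}\le\sup\|S\|+n^{-1/50}.$$

*Proof.* Apply Lemma 5 to each entry of $S$ on each fiber. By Gaussian concentration, each extension is within $Cn^{1/100}\theta$ of its mean except with probability $n^{-30}$. Discard these exceptions for all entries and lines. The entries of $S$ at adjacent configurations now differ by at most $Cn^{1/100}\theta\le n^{-1/5}$.

For each entry take a grid of spacing $n^{-1/10}$. By averaging over shifts, the grid can be placed so that the entry falls within $n^{-1/5}$ of it with probability at most $2n^{-1/10}$. Discard these events too.

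Round each entry down to its grid, obtaining $\hat S$. Adjacent configurations have the same $\hat S$, so $[\hat S]=0$. The functions $x_{jk}=n^{1/20}(S-\hat S)_{jk}$ are small scalars, and
$$S=\hat S+n^{-1/20}\sum_{j,k}x_{jk}e_je_k^\top .$$
Hence $\|S\|_{\rm s}\le\sup\|S\|+rn^{-1/10}+r^2n^{-1/20}$. ∎

## Appendix B. Initialization

Splitting the integral at $1/\sigma_1$ and $1/\sigma_r$ gives
$$\int_0^\infty\|\Sigma e^{-u\Sigma}\|\,du\le2L.\tag{3}$$

### B.1 Proof of Lemma 2

Let $N=w\circ X^\star=M-X^\star$. Lemma 1 gives $\|N\|\le\gamma\sigma_1$. We seek $H=Q+K$ with $Q^\top K=0$ and $(I-HQ^\top)\underline MH=0$. The latter equation reads
$$K\Sigma+Q_-\Sigma Q_-^\top K=F(K),\qquad F(K):=(I-HQ^\top)\underline NH .$$
Its solutions are the fixed points of
$$\mathcal K(K)=\int_0^\infty e^{-uQ_-\Sigma Q_-^\top}F(K)\,e^{-u\Sigma}\,du .$$
This map preserves the condition $Q^\top K=0$. If $\|K\|_{\rm Lip}\le1$, then (1) and (3) give
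$$\|\mathcal K(K)\|_{\rm Lip}\le C\kappa\gamma\le1,\qquad\|\mathcal K(K)\Sigma\|_{\rm Lip}\le CL\gamma\sigma_1.\tag{4}$$

At each configuration, $\mathcal K$ is a contraction of the operator norm unit ball, with factor at most $5\kappa\gamma\le\frac12$. Starting at zero, $\lceil10\log n\rceil$ iterations come within $n^{-6}$ of its fixed point. By (F1), the fixed point $K$ also satisfies the bounds (4), with a larger $C$.

We now have $\underline MH=HA$, where $A=\Sigma+Q^\top\underline NH$ and $\|A-\Sigma\|_{\rm Lip}\le C\gamma\sigma_1$. The eigenvalues of $A$ are eigenvalues of $\underline M$, and they exceed $\sigma_r/2$ by the Bauer–Fike theorem. By Weyl's inequality, $\underline M$ has exactly $r$ eigenvalues above $\sigma_r/2$. Thus $H$ spans its top eigenspace.

It follows that $Y^0=2\underline MH(H^\top H)^{-1}H^\top=2HSH^\top$, where $S=A(I+K^\top K)^{-1}$. Finally,
$$S-\Sigma=(A-\Sigma-\Sigma K^\top K)(I+K^\top K)^{-1},$$
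$$\tfrac12(Y^0-Y^\star)=H(S-\Sigma)H^\top+K\Sigma H^\top+Q\Sigma K^\top .$$
By (4), both expressions are at most $CL\gamma\sigma_1$ in $\|\cdot\|_{\rm Lip}$. ∎

### B.2 Proof of Lemma 3

Rescale so that $\sigma_1=1$. The constants $C$ do not depend on $\delta$, and $\eta\le\delta$ because $n$ is large. We write $O_{\rm s}(u)$ for a map of stability norm at most $Cu$. The list of small scalars is empty until Phase 3.

**Coordinates.** When $B=Q^\top Z$ is invertible, write
$$Z=HB,\qquad H=Q+K,\qquad S=\tfrac12BB^\top,\qquad J=H^\top DH .$$
Then $Q^\top K=0$, $Y=2HSH^\top$ and $\underline X=HSH^\top-DHSH^\top D$. With $N=w\circ(X-X^\star)$,
$$-\underline RH=Q\Sigma-Q_-\Sigma Q_-^\top K-HSH^\top H+DHSJ-\underline NH .$$
A gradient step therefore gives $B_+=\Gamma B$ and $S_+=\Gamma S\Gamma^\top$, together with
$$\begin{aligned}\Gamma&=I+\eta\big(\Sigma-S(I+K^\top K)+Q_-^\top KSJ-Q^\top\underline NH\big),\\K_+&=K-\eta\big(K\Sigma+Q_-\Sigma Q_-^\top K+(I-HQ^\top)(\underline NH-DHSJ)\big)\Gamma^{-1}.\end{aligned}\tag{5}$$

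Suppose $\|K\|_{\rm s}\le\sqrt\delta$ and $\|S\|_{\rm s}\le2$. Then $\|J\|_{\rm s}\le3\|K\|_{\rm s}$. Since $X=2H_USH_V^\top$, (1) gives $\underline NH=O_{\rm s}(\delta)$. Using $\|\Sigma-I\|\le\delta$ and $\|(1-\eta)I-\eta Q_-Q_-^\top\|\le1-\eta$, we obtain
$$\begin{aligned}\Gamma&=I+\eta(I-S)+O_{\rm s}(\eta\delta),\\\|K_+\|_{\rm s}&\le(1-\eta)\|K\|_{\rm s}+C\eta\big(\delta+\|S\|_{\rm s}\|J\|_{\rm s}\big).\end{aligned}\tag{6}$$

**Phase 1: alignment.** Let $W$ be the polar factor of the basis from Lemma 2, and put $W=Q$ outside the current event. By Lemma 2 and (1),
$$W=Q+O_{\rm s}(\delta),\qquad\Psi:=W^\top(I+\eta\underline M)W=(1+\eta)I+O_{\rm s}(\eta\delta).$$
Since $W$ depends only on $(g,\Omega)$, we may realize the initialization as
$$Z^0=\alpha\big(W\Theta+(I-WW^\top)\zeta\big),$$
where $\Theta$ is an independent standard Gaussian $r\times r$ matrix.

We have $\mathbb P(\|\Theta^{-1}\|>u)\le C\sqrt r/u$ by [18], and $\mathbb E\|\Theta\|_F^2=r^2$. Hence $\|\Theta\|,\|\Theta^{-1}\|\le n^{2\delta}$ except with probability $Cn^{-\delta}$. Fix such a $\Theta$, and discard the event $\|\zeta\|>4\sqrt n$. The iterates are now equivariant maps, and $\|Z^0\|\le5\alpha\sqrt n$.

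Choose $t_0$ with $\varrho:=(1+\eta)^{t_0}\in[n^{10},2n^{10}]$, so that $\eta t_0\le12\log n$. While $\|Z^t\|\le n^{-18}$, we have $\|R^t+M\|\le p^{-1}\|X^t\|_F\le n^{-30}$. By induction, $\|Z^t\|\le n^{11}\|Z^0\|\le n^{-18}$ for $t\le t_0$. Telescoping then gives
$$\|Z^{t_0}-(I+\eta\underline M)^{t_0}Z^0\|\le\eta t_0\,n^{-30}n^{11}\|Z^0\|\le\alpha .$$
On the orthogonal complement of $W$, the matrix $I+\eta\underline M$ has norm at most $1+\eta\delta$. Therefore $\|Z^{t_0}-WB'\|\le\alpha n$, where $B'=\alpha\Psi^{t_0}\Theta$.

Both $B'/(\alpha\varrho)$ and its inverse have stability norm at most $n^{C\delta}$. Thus $Z^{t_0}=(W+W')B'$ with $\|W'\|\le n^{-8}$, and $W'=O_{\rm s}(\delta)$ by (F1). At time $t_0$ we conclude that
$$\|K\|_{\rm s}\le C\delta,\qquad\|S\|_{\rm s}\le\alpha^2\varrho^2n^{C\delta},\qquad\lambda_{\min}(S)\ge\alpha^2\varrho^2n^{-C\delta}.$$

**Phase 2: growth.** While $\|S\|_{\rm s}\le\delta$, (6) preserves $\|K\|_{\rm s}\le C\delta$ and gives $\Gamma=(1+\eta)I+O_{\rm s}(\eta\delta)$. Consequently,
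$$\begin{aligned}\|S_t\|_{\rm s}&\le s_t:=\alpha^2\varrho^2n^{C\delta}\big((1+\eta)(1+C\eta\delta)\big)^{2(t-t_0)},\\\lambda_{\min}(S_t)&\ge\alpha^2\varrho^2n^{-C\delta}\big((1+\eta)(1-C\eta\delta)\big)^{2(t-t_0)}.\end{aligned}$$
Let $t_1$ be the last time with $s_t\le\delta$. Since $\alpha\ge n^{-100}$, we have $\eta(t_1-t_0)\le C\log n$. The two bounds therefore differ by a factor of at most $n^{C\delta}$. At time $t_1$,
$$\|K\|_{\rm Lip}\le C\delta,\qquad\|S\|_{\rm Lip}\le\delta,\qquad\lambda_{\min}(S)\ge n^{-C_1\delta},$$
for a universal $C_1$.

**Phase 3: saturation.** Put $t_*=t_1+\lceil(C_1+1)\delta\log n/\eta\rceil$. We prove by induction that $\|K_t\|_{\rm s}\le\sqrt\delta$ and $\|S_t\|_{\rm s}\le2$ for $t_1\le t\le t_*$. Assume the first bound through time $t$ and the second through time $t-1$.

*Size of $S$.* Let $P=2B^{-1}B^{-\top}$, which has the same eigenvalues as $S^{-1}$. Then $P_+=2B^{-1}(\Gamma^\top\Gamma)^{-1}B^{-\top}$. By (6), $(\Gamma^\top\Gamma)^{-1}$ is within $C\eta\delta$ of $(1-2\eta)I+2\eta S$. Since $2B^{-1}SB^{-\top}=I$,
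$$(1-2\eta-C\eta\delta)P+2\eta I\preceq P_+\preceq(1-2\eta+C\eta\delta)P+2\eta I .$$
Iterating gives, for $t_1\le k\le k'\le t$,
$$(1-C\delta)I\preceq P_{k'}\preceq(1-\eta)^{k'-k}P_k+(1+C\delta)I.\tag{7}$$
In particular, $\|S_t\|\le1+C\delta$. Also $P_t\preceq3P_k$, which means $\|B_kB_t^{-1}\|^2\le3$.

*Size of $J$.* Since $\underline RD+D\underline R=0$,
$$Z_+^\top DZ_+=Z^\top DZ+\eta^2(\underline RZ)^\top D(\underline RZ).$$
Sum this identity from $t_1$ to $t-1$, and multiply by $B_t^{-\top}$ on the left and $B_t^{-1}$ on the right. Using $\|\underline RH\|\le C$ and $\eta\le1/\log n$, we get
$$\|J_t\|\le3\|J_{t_1}\|+C\eta^2(t-t_1)\le C\delta .$$

*Lipschitz constants.* Let $u_k=1+[K_k]+[S_k]$. Part 2 of Lemma 1 gives $[\underline NH]\le Cu_k$ at each time $k<t$. All factors in (5) have bounded operator norm, so the product rule in (F2) gives $u_{k+1}\le(1+C\eta)u_k$. Hence
$$[S_t]+[J_t]\le Ce^{C\eta(t_*-t_1)}\le n^{C\delta}\le n^{1/100}.$$

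*Closing the induction.* Apply Lemma 9 to $S_t$ and $J_t$. It gives $\|S_t\|_{\rm s}\le2$ and $\|J_t\|_{\rm s}\le C\delta$. By (6),
$$\|K_{t+1}\|_{\rm s}\le(1-\eta)\|K_t\|_{\rm s}+C\eta\delta .$$
This recursion keeps $\|K_{t+1}\|_{\rm s}\le C\delta\le\sqrt\delta$.

At time $t_*$, (7) gives $\|S-\Sigma\|\le C\delta$. A last application of Lemma 9 gives $S-\Sigma=O_{\rm s}(\delta)$. Therefore $Y^{t_*}=2HSH^\top=Y^\star+O_{\rm s}(\delta)$.

We used Lemmas 1 and 9 a total of $O(\log^3n)$ times. The list thus has fewer than $n$ scalars, and the excluded probability is at most $Cn^{-\delta}$. ∎

## Appendix C. Regularity Condition

In C.1 and C.2 we assume that $a,b,c$ have $\|\cdot\|_{\rm Lip}\le1$. By (F4), Lemma 5 applies to them with $\lambda=C$.

### C.1 Estimates at One Configuration

Let $\tau=C_2\sqrt{\log(1/\varepsilon)}$ with $C_2$ large. We show that the following hold on $\mathcal G$, outside a sign-invariant event of probability $n^{-200}$:
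$$\max_i\|b^\top\mathrm{diag}(w_i)c\|\le C\varepsilon,\tag{8}$$
$$\|w\circ ab^\top\|\le C\varepsilon.\tag{9}$$
In addition, there is $\tilde b$ such that, for all $i$ and all unit vectors $u$,
$$\|b-\tilde b\|_F\le C\theta,\qquad\|\tilde b\|_{2,\infty}\le C\sqrt{\frac\ell{n_2}},\qquad\sum_j|w_{ij}|\Big(|\langle\tilde b_j,u\rangle|-\frac\tau{\sqrt{n_2}}\Big)_+^2\le C\varepsilon^2.\tag{10}$$
Since $|w_{ij}|\le w_{ij}+2$, (10) and the case $c=b$ of (8) imply
$$\|b\|_{2,\infty}\le C\theta,\qquad\max_i\|\mathrm{diag}(|w_i|)^{1/2}b\|\le C.\tag{11}$$
The same statements hold for $c$, and for $a$ with rows and columns interchanged.

*Proof of (8).* Fix $i$ and the sample outside row $i$. Let $\tilde b,\tilde c$ be the extensions on this fiber; they do not depend on row $i$ of the sample. For unit vectors $u,v$, put
$$V=\sum_jw_{ij}\langle\tilde b_j,u\rangle\langle\tilde c_j,v\rangle .$$
Condition on $g_1$ and on a sample satisfying the degree bounds. Apply part (b) and then part (a) of Lemma 6 in the variable $g_2$. This gives
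$$\|V-\mathbb E_{g_2}V\|_{L^\ell}\le\frac C{n_2}\Big\|\sum_jw_{ij}h_jh_j'\Big\|_{L^\ell}\le\frac C{n_2}\Big(\sqrt\ell\,\|w_i\|+\frac\ell p\Big)\le C\varepsilon .$$

Next, $\mathbb E_{g_2}V=\sum_jw_{ij}m_j$, where the $m_j$ do not depend on row $i$. Each $m_j$ is a covariance of two $C$-Lipschitz functions of $g_2$, so $|m_j|\le C/n_2$. Bernstein's inequality over row $i$ bounds the $L^\ell$ norm of this sum by $C\varepsilon$.

By Markov's inequality, $|V|\le C\varepsilon$ except with probability $e^{-300\ell}$. A union bound over $i$ and over $\frac14$-nets for $u,v$ proves (8) for $\tilde b,\tilde c$. The second bound in (11) follows for these extensions. Finally,
$$\|\mathrm{diag}(|w_i|)^{1/2}(b-\tilde b)\|\le C\theta/\sqrt p=C\varepsilon,$$
and likewise for $c$. This transfers (8) to $b,c$.

*Proof of (10).* Fix $\Omega$ and take the extension $\tilde b$ on any fiber containing it. Condition on $g_1$. For $\|u\|\le2$, each $\langle\tilde b_j,u\rangle$ is centered and subgaussian with variance parameter $C/n_2$. A net argument gives the row bound.

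Let $\psi(u)$ be the square root of the sum in (10). Since $\sum_j|w_{ij}|\le3n_2$,
$$\mathbb E\psi(u)^2\le Ce^{-\tau^2/C}\le\varepsilon^2 .$$
As a function of $g_2$, $\psi(u)$ is $Cp^{-1/2}$-Lipschitz. Thus $\psi(u)\le C\varepsilon$ except with probability $e^{-300\ell}$. The function $\psi$ is convex in $u$, and the unit ball lies in the convex hull of at most $5^r$ vectors of norm two. A union bound over these vectors and over $i$ finishes the proof.

*Proof of (9).* By symmetry assume $n_1\ge n_2$. Fix $\Omega$ and extensions $\tilde a,\tilde b$. The matrix $w\circ\tilde a\tilde b^\top$ is odd in $g_1$, so its mean over $g_1$ is zero. Let $q,h_1,h_2$ be as in Lemma 7. Lemma 6(b) in the variable $g_1$, together with $1/n_1\le1/n_2$, gives
$$\|w\circ\tilde a\tilde b^\top\|_{L^{2q}}\le C\|w\circ h_1\tilde b^\top\|_{L^{2q}}+C\|w\circ\tilde ah_2^\top\|_{L^{2q}}.$$
Apply Lemma 6(a) to $\tilde b$ in the variable $g_2$, and to $\tilde a$ in the variable $g_1$. The right side is then at most $C\|w\circ h_1h_2^\top\|_{L^{2q}}$.

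This comparison holds for every $\Omega$. Averaging the moments over $\Omega$ and using Lemma 7 and Markov's inequality proves (9) for the extensions. By (11),
$$\|w\circ(ab^\top-\tilde a\tilde b^\top)\|_F\le C\theta/\sqrt p+C\theta^2/p\le C\varepsilon .\qquad∎$$

### C.2 An Estimate at Two Configurations

Let $\omega,\omega'$ be adjacent configurations satisfying C.1, and mark values at $\omega'$ with a prime. Let $w^\circ$ be $w$ with the exceptional line set to zero. It is also $w'$ with that line set to zero. We claim that for all $y,z$,
$$\Big|\sum_{i,j}w^\circ_{ij}\langle a'_i,y_j\rangle\langle z_i,c_j\rangle\Big|\le C\tau^2\varepsilon\,\|y\|_F\|z\|_F.\tag{12}$$

Write $y_j=\|y_j\|\hat y_j$ and $z_i=\|z_i\|\hat z_i$ with unit vectors $\hat y_j,\hat z_i$. Let $\phi_{ij}$ be $\langle\tilde a'_i,\hat y_j\rangle$ clipped at $\pm\tau/\sqrt{n_1}$. Let $\psi_{ij}$ be $\langle\hat z_i,\tilde c_j\rangle$ clipped at $\pm\tau/\sqrt{n_2}$. By (10) and (11) at $\omega'$, for every $j$,
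$$\sum_i|w^\circ_{ij}|\big(\langle a'_i,\hat y_j\rangle-\phi_{ij}\big)^2\le C\varepsilon^2,\qquad\sum_i|w^\circ_{ij}|\phi_{ij}^2\le C .$$
The estimates at $\omega$ give the corresponding bounds for $\psi$ in every row.

By Cauchy–Schwarz, the sum in (12) differs by at most $C\varepsilon\|y\|_F\|z\|_F$ from
$$\sum_{i,j}w^\circ_{ij}\phi_{ij}\psi_{ij}\|z_i\|\|y_j\| .$$
For large $C_2$, the row bounds in (10) show that $\sqrt{n_1}\phi/\tau$ and $\sqrt{n_2}\psi/\tau$ belong to $\chi(\mathcal M)$. Setting a line to zero does not increase the operator norm. Lemma 8 therefore gives $\|w^\circ\circ\phi\circ\psi\|\le C\tau^2\varepsilon$, which proves (12).

### C.3 Proof of Lemma 1

Now let $a,b,c$ have stability norm at most one. Represent each as in Definition 2, with coefficient norms summing to at most two. Each representation has at most $n^{40}$ coefficients.

Apply C.1 to all normalized coefficients and all pairs of them. The union of the exceptional events is negligible. The bounds (8), (9), (11) and (12) concern norms of linear or bilinear expressions, and all monomials are bounded by one. These bounds therefore hold for $a,b,c$ as well.

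Part 3 follows from (8) and (12). For a single configuration, the proof of (12) applies with $w^\circ=w$. Also, (9) gives the first claim of part 1, and $\sup\|T(a,b,c)\|\le C\varepsilon$.

For an adjacent pair, let $T^\circ$ denote $T$ with weights $w^\circ$. We first compare $T$ with $T^\circ$.

- If the exceptional line is row $i$, then $(T-T^\circ)(a,b,c)$ has the single nonzero row $a_i^\top b^\top\mathrm{diag}(w_i)c$. Its norm is at most $C\theta\varepsilon$.
- If it is column $j$, then (11) gives
$$\|(T-T^\circ)(a,b,c)\|_F^2=\|c_j\|^2\sum_iw_{ij}^2\langle a_i,b_j\rangle^2\le C\theta^4/p=C\theta^2\varepsilon^2 .$$

The same bounds hold at $\omega'$. Next,
$$T^\circ(a,b,c)-T^\circ(a',b',c')=T^\circ(a-a',b,c)+T^\circ(a',b-b',c)+T^\circ(a',b',c-c').$$
The first term is bounded by (8), since deleting a column changes the matrix there by at most $C\theta^2/p=C\varepsilon^2$. The second is bounded by (12), and the third by (9) at $\omega'$. Altogether,
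$$\|T(\omega)-T(\omega')\|_F\le C\tau^2\varepsilon\big(\|a-a'\|_F+\|b-b'\|_F+\|c-c'\|_F+\theta\big).$$
With (F4), this proves part 2.

The same calculation applies to each triple of coefficients, and gives
$$\|T(a_{\pi_1},b_{\pi_2},c_{\pi_3})\|_{\rm Lip}\le C\tau^2\varepsilon\,\|a_{\pi_1}\|_{\rm Lip}\|b_{\pi_2}\|_{\rm Lip}\|c_{\pi_3}\|_{\rm Lip}.$$
Summing over triples and using (F2) proves $\|T(a,b,c)\|_{\rm s}\le\gamma$. ∎

## Appendix D. Linear Convergence

### D.1 Proof of Lemma 4

Write $\Delta=Y-Y^\star$, $E=X-X^\star$ and $N=w\circ E$. Let $P_U,P_V$ be the projections onto the ranges of $U^\star,V^\star$. Put
$$E_{11}=U^{\star\top}EV^\star,\qquad E_{21}=(I-P_U)EV^\star,\qquad E_{12}=U^{\star\top}E(I-P_V),$$
and let $e$ be the largest of their stability norms. Then $e\le\|\Delta\|_{\rm s}$.

**One step.** Suppose $\|\Delta\|_{\rm s}\le c'\sigma_r$ for a small universal $c'$. Then $\|(\Sigma+E_{11})^{-1}\|_{\rm s}\le2/\sigma_r$. Since $X$ has rank at most $r$, its Schur complement vanishes, so
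$$E=U^\star E_{11}V^{\star\top}+E_{21}V^{\star\top}+U^\star E_{12}+E_{21}(\Sigma+E_{11})^{-1}E_{12}.\tag{13}$$
Each term has the form $ab^\top$ with $\|a\|_{\rm s}\|b\|_{\rm s}\le e$. In particular, $\|E\|_{\rm s}\le4e$.

Similarly, $Y=2HSH^\top$ with $S=\frac12Q^\top YQ$ and $H=Q+(I-QQ^\top)\Delta Q(2S)^{-1}$. Here $\|S\|_{\rm s}\le2\sigma_1$ and $\|H\|_{\rm s}\le2$. By (1) and (13),
$$\|\underline NH\|_{\rm s}\le C\gamma e.\tag{14}$$

Expanding $Y_+=(I-\eta\underline R)Y(I-\eta\underline R)$ gives
$$\Delta_+=\Delta-\eta(\underline EY^\star+Y^\star\underline E)+\eta F,$$
where
$$F=-(\underline E\Delta+\Delta\underline E)-(\underline NY+Y\underline N)+2\eta(\underline RH)S(\underline RH)^\top .$$
By (14) and $\eta\sigma_1\le\frac12$, we have $\|F\|_{\rm s}\le C(\|\Delta\|_{\rm s}+\gamma\sigma_1)e$.

Let $Y_U=U^\star\Sigma U^{\star\top}$ and $Y_V=V^\star\Sigma V^{\star\top}$, and let $F_{UV}$ be the upper right block of $F$. Then
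$$E_+=E-\eta(Y_UE+EY_V)+\eta F_{UV}.$$
The linear part maps the three blocks to
$$\tfrac12(I-2\eta\Sigma)E_{11}+\tfrac12E_{11}(I-2\eta\Sigma),\qquad E_{21}(I-\eta\Sigma),\qquad(I-\eta\Sigma)E_{12}.$$
Each of these maps contracts by at least $1-\eta\sigma_r$. For small $c'$ and $c_*$, we conclude that
$$e_+\le(1-\eta\sigma_r/2)e,\qquad\|F\|_{\rm s}\le\sigma_re.\tag{15}$$

**The lifted iterate stays close.** Define the linear map
$$\Phi(E)=\int_0^\infty\big(\underline{E_u}Y^\star+Y^\star\underline{E_u}\big)\,du,\qquad E_u=e^{-uY_U}Ee^{-uY_V}.$$
Every term of the integrand contains a factor $\Sigma e^{-u\Sigma}$. By (3), $\|\Phi(E)\|_{\rm s}\le CL\|E\|_{\rm s}$. Differentiating in $u$ shows that $\Phi(Y_UE+EY_V)=\underline EY^\star+Y^\star\underline E$. Hence
$$\Delta_+-\Phi(E_+)=\Delta-\Phi(E)+\eta\big(F-\Phi(F_{UV})\big).$$

If (15) holds before time $t$, then $\sum_{k<t}\eta\|F_k\|_{\rm s}\le2\beta$. Summing the last identity gives $\|\Delta_t\|_{\rm s}\le CL\beta$, which is at most $c'\sigma_r/2$ when $c_*$ is small. This closes the induction.

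We run it until $\bar t=\lceil6\log n/(\eta\sigma_r)\rceil$. Since $\kappa\le c_*/\gamma\le\sqrt n$, fewer than $n^3$ negligible events are discarded. The conclusions for $t\le\bar t$ follow from $\|E\|_F\le4\sqrt{2r}\,e$.

**All later times.** Apply Lemma 1 once more to $(U^\star,V^\star,V^\star)$, and its transposed version to $(V^\star,U^\star,U^\star)$. Fix a remaining configuration. From now on let $e$ be the largest Frobenius norm of the three blocks. Then
$$e_{\bar t}\le\sqrt r\,\beta(1-\eta\sigma_r/2)^{\bar t}\le n^{-5/2}\beta .$$

Suppose $\|\Delta\|\le c'\sigma_r$ and $e\le n^{-5/2}\beta$. The range of $H_U$ lies in that of $X$, so $\|(I-P_U)H_U\|\le Ce/\sigma_r$. The same holds for $(I-P_V)H_V$.

Replace $H_U,H_V$ by $P_UH_U,P_VH_V$, and apply part 3 of Lemma 1 to the first three terms of (13). Bound the replacement error and the fourth term using $|w_{ij}|\le1/p\le n$. This gives
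$$\|\underline NH\|_F\le C\gamma e+Cne^2/\sigma_r\le C\gamma e .$$

This is (14) in Frobenius norm, and it requires no further discarding. The two preceding steps now apply at the fixed configuration, with Frobenius norms for $E$ and $F$ and operator norms for the other factors. They yield $e_+\le(1-\eta\sigma_r/2)e$ and $\|\Delta_t-\Delta_{\bar t}\|\le CLe_{\bar t}$ for every $t\ge\bar t$. These bounds preserve both suppositions and complete the proof. ∎

## References

1. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
2. S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
3. J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
4. E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
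5. E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.
6. J. Chen, D. Liu, X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. arXiv:1901.06116.
7. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. arXiv:1806.00900.
8. J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue of random regular graphs. STOC, 1989.
9. D. Gamarnik, Q. Li, H. Zhang. Matrix completion from $O(n)$ samples in linear time. arXiv:1702.02267.
10. E. Hariri. Optimal matrix completion. arXiv:2611.40571.
11. E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
12. J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.
13. R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. arXiv:0901.3150.
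14. D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. NeurIPS, 2023.
15. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
16. J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. COLT, 2024.
17. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
18. A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
19. Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.
20. D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
21. D. Stöger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. Preprint, 2024.
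22. H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
23. T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289.
24. X. Zhang, S. Chen, J. Li, X. Pang, M. Gong. Global convergence analysis of vanilla gradient descent for asymmetric matrix completion. arXiv:2508.09685.
25. Q. Zheng, J. Lafferty. Convergence analysis for rectangular matrix completion using Burer-Monteiro factorization and gradient descent. arXiv:1605.07051.
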